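# Efficient estimation of interventional effects mapped to a target trial: a short proof from a single identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventional effects describe how an outcome would respond to a shift in the distribution of its mediators. Chen et al. (2025) studied a shift in one mediator that flows on to its causal descendants, and stated two theorems: a formula for the efficient influence function, and asymptotic normality of the cross-fitted one-step estimator. Their argument differentiates a five-factor integral and then separately expands a remainder into eight terms. We replace both calculations by one identity, proved with one conditional expectation and one substitution. It yields the influence function theorem as stated, for mediators of any type. It also shows that the asymptotic normality theorem is false when its rate assumption is read literally. We prove that theorem under the reading used in its original proof, with the regularity conditions made explicit, and give a necessary and sufficient condition for efficiency.

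**Keywords:** mediation, interventional effects, efficient influence function, cross-fitting, multiple robustness

## 1 Introduction

Mediation studies often ask how much of the harm caused by an exposure could be removed by acting on an intermediate variable. Interventional effects express this question through shifts in mediator distributions (VanderWeele et al., 2014; Vansteelandt and Daniel, 2017). Moreno-Betancur et al. (2021) proposed choosing these shifts to match the arms of a target trial. Inference based on machine learning then needs an efficient influence function (EIF), and control of the bias that remains when its nuisance functions are estimated.

Several authors have developed this theory. Díaz et al. (2021) treated a mediator with intermediate confounders, and Rudolph et al. (2024) allowed both to be multivariate. Benkeser and Ran (2021) treated multiple mediators. For related estimands, EIFs have been calculated by treating the data as discrete and applying the delta method or the product rule (Rudolph and Díaz, 2022; Rubinstein et al., 2023). Liu et al. (2024) obtained a general von Mises expansion from four nested regressions, after augmenting the data with a permuted copy of the intermediate confounders.

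Chen et al. (2025) considered the mean outcome $\theta_k'$ under an intervention that shifts one mediator and lets its descendants respond. Their Theorem 4.1 gives the EIF, by formally differentiating five factors towards a point mass. Their Theorem 4.2 states that the cross-fitted one-step estimator is asymptotically normal with the efficient variance. It rests on a second, longer calculation that ends in eight remainder terms.

In this article we shorten the argument in two ways. First, the descendant mediators integrate out of the estimand, and the outcome regression on them cancels from the estimator. The bias then has three product terms and takes two lines to compute. Second, this bias identity holds for every data distribution. Applied at a perturbed distribution with the nuisance functions held fixed, it proves the EIF theorem without differentiating any nuisance function. Applied at the true distribution with estimated nuisance functions, it gives the limit theorem.

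We prove Theorem 4.1 of Chen et al. at full strength. Their Theorem 4.2 cannot be proved exactly as printed, because it has a counterexample. One error in its rate assumption must be measured before summing over the mediator, as it implicitly is in their proof. We prove that version, and determine exactly when the estimator is efficient.

Several ingredients are known. Once the descendants are integrated out, the functional and its EIF are those in Theorem 1 of Díaz et al. (2021). That is the closest earlier result, and our argument reproves it rather than uses it. A correction to that paper appeared in 2024; we have not seen its text, and it may overlap with our remarks on rate conditions. The principle that second-order bias implies pathwise differentiability is standard (Kennedy, 2022, Section 3.2; see also Chen, Kennedy and Balakrishnan, 2026), as is the cross-fitting argument (Zheng and van der Laan, 2011; Chernozhukov et al., 2018). We prove what we need of both.

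Section 2 recalls the motivating study and Section 3 defines the estimand. Section 4 states the identity and the two theorems. Section 5 gives the counterexample, and Section 6 concludes. The proofs are in the Supplementary Material.

## 2 Motivating example

In the study analysed by Chen et al. (2025), the exposure is adolescent overweight or obesity, the outcome is high blood pressure, and the mediators are 70 metabolites. The intervention acts on a binary marker of inflammation. Each remaining metabolite is classified as an ancestor or a descendant of that marker.

The two groups play different roles. Ancestors confound the relation between inflammation and blood pressure, so they must be adjusted for. Descendants keep their natural conditional distribution, so they can be averaged out together with the outcome.

## 3 Defining the interventional effect

### 3.1 Notation

We observe $n$ independent copies of $O=(W,A,Z,M_k,L,Y)\sim P$. Here $W$ contains baseline confounders, $A\in\{a^\star,a'\}$ is the exposure and $Y$ is the outcome. The mediator of interest $M_k$ has ancestors $Z$ and descendants $L$. Densities are taken with respect to fixed dominating measures, so integrals over discrete variables are sums. We write $Pf=\int f\,dP$, $P_n$ for the empirical distribution and $\|\cdot\|_P$ for the $L^2(P)$ norm.

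With $m$ denoting a value of $M_k$, let

$$
\begin{aligned}
g&=P(A=a'\mid w), & q&=p(m\mid a^\star,w), & r&=p(m\mid a',z,w),\\
b&=E(Y\mid a',z,m,l,w), & \mu&=E(Y\mid a',z,m,w).
\end{aligned}
$$

For a function $f(m,z,w)$, define the function of $w$

$$
\langle f\rangle=\iint f(m,z,w)\,p(z\mid a',w)\,dm\,dz .
$$

### 3.2 Target estimand

Under the causal assumptions of Moreno-Betancur et al. (2021), the mean outcome in the intervention arm is

$$
\theta_k'=\int b\;p(l\mid a',z,m,w)\,q\;p(z\mid a',w)\,p(w)\,dl\,dm\,dz\,dw .
$$

We study this functional of $P$ and abbreviate it to $\theta$. By iterated expectation, $\int b\,p(l\mid a',z,m,w)\,dl=\mu$. The functions $s,u,v$ of Chen et al., evaluated at $a'$, are therefore

$$
s=\int q\mu\,dm,\qquad u=\int \mu\,p(z\mid a',w)\,dz,\qquad v=\langle q\mu\rangle=\langle qu\rangle,
$$

and $\theta=E\{v(W)\}$. None of these expressions involves $L$.

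Let $\bar\mu,\bar u,\bar v$ be defined like $\mu,u,v$, with $|Y|$ in place of $Y$. Throughout we assume that the estimand is well defined: $0<g<1$, $r>0$ wherever $q>0$, and $E\bar v<\infty$. The last condition says that the outcome is integrable in the intervention arm. A term with a density as a factor is taken to be zero where that density vanishes.

## 4 Efficient estimation

### 4.1 Efficient influence function for $\theta_k'$

We use the usual submodels of the nonparametric model, $dP_t=(1+tS)\,dP$ with $S$ bounded and $PS=0$ (van der Vaart, 1998, Section 25.3). The EIF is the mean-zero function $D\in L^2(P)$ for which $\theta(P_t)$ has derivative $P(DS)$ at $t=0$ for every such $S$. It is unique, because these scores are dense among the mean-zero functions in $L^2(P)$.

**Theorem 4.1** (Efficient influence function). *Let $D_P=D_{P,Y}+D_{P,L}+D_{P,Z}+D_{P,M_k}+D_{P,W}$, where*

$$
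\begin{aligned}
D_{P,Y}&=\frac{\mathbb 1\{A=a'\}}{g}\,\frac qr\,(Y-b), &
D_{P,L}&=\frac{\mathbb 1\{A=a'\}}{g}\,\frac qr\,(b-\mu),\\
D_{P,Z}&=\frac{\mathbb 1\{A=a'\}}{g}\,(s-v), &
D_{P,M_k}&=\frac{\mathbb 1\{A=a^\star\}}{1-g}\Big(u-\int uq\,dm\Big),
\end{aligned}
$$

*and $D_{P,W}=v-\theta$. Whenever $D_P$ has finite variance, it is the EIF of $\theta_k'$ in the nonparametric model.*

Section S2 derives this from the identity that follows.

### 4.2 The bias identity and multiple robustness

The regression $b$ cancels in $D_{P,Y}+D_{P,L}$. Thus $D_P=\phi_\eta-\theta$, where $\eta=(g,q,r,\mu,s,u,v)$ and

$$
\phi_\eta=\frac{\mathbb 1\{A=a'\}}{g}\Big\{\frac qr(Y-\mu)+s-v\Big\}
+\frac{\mathbb 1\{A=a^\star\}}{1-g}\Big\{u-\int uq\,dm\Big\}+v. \tag{1}
$$

Let $\eta_1=(g_1,q_1,r_1,\mu_1,s_1,u_1,v_1)$ be working values with $0<g_1<1$, and with $r,r_1>0$ wherever $q_1>0$. They need not come from a common distribution. Put

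$$
\alpha=\frac g{g_1},\qquad \beta=\frac{1-g}{1-g_1},\qquad
\Delta=E\Big(s_1-\int q_1\mu_1\,dm\;\Big|\;A=a',W\Big).
$$

We call $\eta_1$ *compatible* if $s_1=\int q_1\mu_1\,dm$, in which case $\Delta=0$. The nuisance functions of any distribution are compatible.

**Lemma 1** (Bias identity). *Whenever the integrals involved converge absolutely,*

$$
E(\phi_{\eta_1}\mid W)-v
=\alpha\Big\langle q_1\Big(\frac r{r_1}-1\Big)(\mu-\mu_1)\Big\rangle
+\big\langle (q_1-q)(\alpha u-\beta u_1)\big\rangle
+(1-\alpha)(v_1-v)+\alpha\Delta. \tag{2}
$$

The proof is in Section S1. Multiple robustness can be read directly from (2): for compatible working values, each row of Table 1 makes every term vanish.

| condition | $r$ or $\mu$ | $g$ | $q$ | $u$ | $v$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| (i) | ✓ | | ✓ | | ✓ |
| (ii) | ✓ | ✓ | ✓ | | |
| (iii) | ✓ | ✓ | | ✓ | |

*Table 1: Sets of correct working values under which $P\phi_{\eta_1}=\theta$.*

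### 4.3 One-step estimator for $\theta_k'$

#### 4.3.1 Implementation

As in Chen et al. (2025), we take $M_k$ to be binary for estimation.

1. Independently of the data, split the sample into a fixed number $J$ of folds $\mathcal U_j$, of sizes $n_j$.
2. For each $j$, compute an estimate $\hat\eta_j$ from the observations outside $\mathcal U_j$. The estimates of $g,q,r$ are conditional probabilities.
3. Return $\hat\theta=n^{-1}\sum_j\sum_{i\in\mathcal U_j}\phi_{\hat\eta_j}(O_i)$.

Because $\hat b$ cancels just as $b$ does, this is exactly their cross-fitted one-step estimator. Our $\hat\mu$ is their estimate of the integral over $l$ in $D_{P,L}$.

#### 4.3.2 Asymptotic properties

We measure errors by $\|f\|^2=E\langle f^2\rangle$, holding fitted functions fixed in all such expectations. Conditions on estimates apply to every fold.

**Assumption 1** (Positivity). For some $\epsilon>0$, the functions $g$, $1-g$, $r$ and their estimates are at least $\epsilon$.

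Under this assumption,

$$
\epsilon^2\|f\|^2\le E\big[\mathbb 1\{A=a'\}f(M_k,Z,W)^2\big]\le\|f\|^2. \tag{3}
$$

Also, $|\hat q-q|$ depends on $w$ alone, so up to a constant it may be averaged over either exposure group. Rates in the $L^2(P)$ norms of Chen et al. therefore imply the same rates in ours.

**Assumption 2** (Product rates).

$$
\|\hat g-g\|\,\|\hat v-v\|+\|\hat q-q\|\,\big\{\|\hat u-u\|+\|\hat g-g\|\big\}=o_P(n^{-1/2}).
$$

These are three of the seven products in Assumption 2 of Chen et al. The remaining four are

$$
\|\hat b-b\|_P\big\{\|\hat q-q\|+\|\hat r-r\|\big\}+\big\{\|\hat s-s\|+\|\hat q-q\|\big\}\|\hat r-r\|=o_P(n^{-1/2}). \tag{4}
$$

**Assumption 3** (Regularity). $EY^2<\infty$, $u$ is bounded, and each component of $\hat\eta-\eta$ has norm $o_P(1)$.

The first two conditions are automatic for a bounded outcome. Chen et al. do not list Assumption 3 or the lower bounds on the estimates, but their proof relies on such conditions. Its Cauchy–Schwarz step treats $u$ and the estimated inverse weights as bounded, and its empirical process step needs consistency.

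For each fold, collect the first and last terms of (2), evaluated at $\eta_1=\hat\eta_j$, in

$$
B^{(j)}=E\Big[\frac g{\hat g}\Big\{\Big\langle\hat q\Big(\frac r{\hat r}-1\Big)(\mu-\hat\mu)\Big\rangle+\Delta\Big\}\Big],
\qquad\text{and let}\qquad B_n=\sum_j\frac{n_j}{n}B^{(j)}.
$$

**Theorem 4.2** (Asymptotic normality and efficiency). *Under Assumptions 1–3,*

$$
\hat\theta-\theta=P_nD_P+B_n+o_P(n^{-1/2}). \tag{5}
$$

*Hence $\hat\theta$ is efficient, that is, asymptotically linear with influence function $D_P$, if and only if $B_n=o_P(n^{-1/2})$. In that case*

$$
\sqrt n\,(\hat\theta-\theta)\rightsquigarrow N\big(0,\operatorname{var}D_P(O)\big).
$$

*In particular, this holds if the estimates are compatible and*

$$
\|\hat q(\hat\mu-\mu)\|\,\|\hat r-r\|=o_P(n^{-1/2}). \tag{6}
$$

The proof is in Section S3.

The proof of Chen et al. takes the estimates to come from a distribution $\hat P$, so they are compatible. Their condition (4) then gives their conclusion in either of the following cases, because it implies (6).

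* **The error in $s$ is measured before summing over $m$.** That is, $\|\hat s-s\|$ is read as $\|\hat q\hat\mu-q\mu\|$. For bounded $\mu$, (6) follows from $\hat q(\hat\mu-\mu)=(\hat q\hat\mu-q\mu)-(\hat q-q)\mu$. This is the reading their proof requires: their term (2.13) multiplies the error in $s$ by a function of $m$ before integrating over $m$.
* **The integration over $L$ adds no error.** That is, $\hat\mu=\int\hat b\,p(l\mid a',z,m,w)\,dl$, as when $L$ is empty. Jensen's inequality and (3) give $\|\hat\mu-\mu\|\le\epsilon^{-1}\|\hat b-b\|_P$, and (6) follows.

### 4.4 Efficient influence functions for $\theta_k$ and $\theta_{all}$

Theorem 4.1 places no restriction on the mediators, so it covers the other two estimands of Chen et al. Taking $L$ empty gives $\theta_k$, the estimand without flow-on effects. Taking $Z$ and $L$ empty, with $M_k$ the whole mediator vector, gives $\theta_{all}$, the estimand for a joint shift.

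## 5 Application to a binary example

We now show that the printed hypotheses of Chen et al.'s Theorem 4.2 do not imply its conclusion. Let $W$ be constant, let $A,Z,M_k,L$ be independent fair binary variables, and let $Y=L$. Then $b=l$ and $g=q=r=\mu=s=u=v=\theta=1/2$. The EIF is $\mathbb 1\{A=a'\}(2Y-1)$, with variance $1/2$.

For $0<\delta\le1/4$, define $P^\delta$ by keeping the law of $(A,Z)$ and the relation $Y=L$, and setting

$$
P^\delta(M_k=m\mid a,z)=P^\delta(L=1\mid a,z,m)=\tfrac12+(-1)^{m+z}\delta,\qquad m,z\in\{0,1\}.
$$

Its nuisance functions satisfy $r_1=\mu_1=\frac12+(-1)^{m+z}\delta$. The perturbation averages to zero over $m$ and over $z$, so $b,g,q,s,u,v$ are all unchanged. By Lemma 1,

$$
P\phi_{\eta_1}-\theta=\frac12\Big(\frac{\delta^2}{1/2+\delta}+\frac{\delta^2}{1/2-\delta}\Big)=\frac{2\delta^2}{1-4\delta^2}. \tag{7}
$$

In every fold, use as estimates the nuisance functions of $P^\delta$ with $\delta=n^{-1/8}/4$. They are compatible and uniformly consistent, and they satisfy positivity. All seven products in Assumption 2 and (4) are exactly zero.

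However, $\hat\theta$ is an average of independent, uniformly bounded variables, and its bias (7) is at least $n^{-1/4}/8$. Hence $\sqrt n(\hat\theta-\theta)\to\infty$ in probability. With $\delta$ fixed, the same example shows that conditions (a) and (b) in Lemma 1 of Chen et al. do not ensure zero bias.

Compatibility and consistency cannot simply be omitted either. In both of the following cases all other estimates are exact, so (4), (6) and Assumption 2 hold.

* If $\hat s=s+n^{-1/4}$, then (2) gives a bias of $n^{-1/4}$.
* If $\hat v=1$, the score gains the term $\frac12-\mathbb 1\{A=a'\}$, and the limiting variance becomes $3/4$.

## 6 Discussion

The EIF, multiple robustness and asymptotic normality for $\theta_k'$ all follow from identity (2). The identity is short because it is written in terms of $\mu$, which is what enters the estimator, rather than $b$ and the distribution of $L$.

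This has two practical consequences. The function $\mu$ can be fitted by regressing $Y$ on $(M_k,Z,W)$ among the exposed, so the descendant mediators need not be modelled. Also, $\hat s$ is best computed as the two-term sum $\sum_m\hat q\hat\mu$. Fitting it by a separate regression, as in the implementation of Chen et al., leaves the term $\Delta$ in (5), and this term is not a product of errors. We have not analysed weight stabilisation or the partial targeted estimator.

---

# Supplementary Material

## S1 The bias identity (proof of Lemma 1)

Evaluate (1) at $\eta_1$ and average within each exposure group, given $W$:

$$
E(\phi_{\eta_1}\mid W)=\alpha\Big\{\Big\langle q_1\frac r{r_1}(\mu-\mu_1)\Big\rangle+\langle q_1\mu_1\rangle+\Delta-v_1\Big\}-\beta\big\langle(q_1-q)u_1\big\rangle+v_1 .
$$

Since $q_1$ does not depend on $z$, we have $\langle q_1\mu\rangle=\langle q_1u\rangle$, and so

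$$
\langle q_1\mu_1\rangle=v+\big\langle(q_1-q)u\big\rangle-\big\langle q_1(\mu-\mu_1)\big\rangle .
$$

Substituting the second display into the first gives (2). ∎

## S2 Efficient influence function (proof of Theorem 4.1)

Let $dP_t=(1+tS)\,dP$, where after rescaling $|S|\le1$ and $|t|\le1/2$. A subscript $t$ marks quantities computed under $P_t$. All $O(\cdot)$ terms have absolute constants.

The density of any subvector $X$ of the data is multiplied by $1+tE(S\mid X)$. Every conditional density is therefore multiplied by $1+O(t)$. Each of $\mu,u,v$ is the integral of $y$ against a product of at most three conditional densities, so

$$
\mu_t-\mu=O(t)\,\bar\mu,\qquad u_t-u=O(t)\,\bar u,\qquad v_t-v=O(t)\,\bar v .
$$

Apply Lemma 1 with $P_t$ as the data distribution and the unperturbed $\eta$ as the working value. Then $\Delta=0$, and

$$
E_t(\phi_\eta\mid W)-v_t=\alpha\Big\langle q\Big(\frac{r_t}r-1\Big)(\mu_t-\mu)\Big\rangle_t+\big\langle(q-q_t)(\alpha u_t-\beta u)\big\rangle_t+(1-\alpha)(v-v_t).
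$$

Here $\alpha$, $\beta$, $r_t/r$ and $q_t/q$ are all $1+O(t)$. Since $|u|\le\bar u$ and $\langle q\bar\mu\rangle=\langle q\bar u\rangle=\bar v$, each of the three terms is $O(t^2)\,\bar v$. Integrating over $W$ under $P_t$ gives

$$
\theta(P_t)=P_t\phi_\eta+O(t^2)\,E\bar v=P\phi_\eta+t\,P(\phi_\eta S)+O(t^2)\,E\bar v .
$$

Setting $t=0$ shows that $D_P=\phi_\eta-\theta$ has mean zero. The derivative at $t=0$ is $P(\phi_\eta S)=P(D_PS)$. Hence $D_P$ is the EIF. ∎

## S3 Proof of Theorem 4.2

Let $P_{n,j}$ be the empirical distribution of fold $j$. By the definition of $\hat\theta$,

$$
\hat\theta-\theta=P_nD_P+\sum_j\frac{n_j}n\big(P\phi_{\hat\eta_j}-\theta\big)+\sum_j\frac{n_j}n(P_{n,j}-P)(\phi_{\hat\eta_j}-\phi_\eta). \tag{8}
$$

Fix a fold and write $\hat\eta=\hat\eta_j$. Below, $C$ depends only on $\epsilon$ and the bound on $u$.

*Bias term.* Take expectations in (2) with $\eta_1=\hat\eta$. The first and last terms give $B^{(j)}$. By positivity, $|1-\alpha|$ and $|1-\beta|$ are at most $|\hat g-g|/\epsilon$, so

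$$
|\alpha u-\beta\hat u|=|(\alpha-\beta)u+\beta(u-\hat u)|\le C\big(|\hat g-g|+|\hat u-u|\big).
$$

By Cauchy–Schwarz and Assumption 2, the two middle terms of (2) therefore contribute $o_P(n^{-1/2})$.

*Empirical process term.* Formula (1) is a finite sum of products $cf$. Each weight $c$ is bounded, and Lipschitz in $(g,q,r)$ on the range allowed by Assumption 1; it involves $r$ only when $A=a'$. Each $f$ is one of

$$
Y,\quad \mathbb 1\{A=a'\}\mu,\quad \mathbb 1\{A=a'\}s,\quad u(0,W),\quad u(1,W),\quad v .
$$

These are square-integrable by Assumption 3, Jensen's inequality and (3), so $D_P\in L^2(P)$. For any $T>0$,

$$
\|\hat c\hat f-cf\|_P\le C\|\hat f-f\|_P+T\|\hat c-c\|_P+C\big\|f\,\mathbb 1\{|f|>T\}\big\|_P .
$$

The first two terms are $o_P(1)$ by consistency, and the third tends to zero as $T\to\infty$. Thus $\|\phi_{\hat\eta}-\phi_\eta\|_P=o_P(1)$.

Given the partition and the training data for fold $j$, the $j$th summand in the last sum of (8) has mean zero and variance at most $n^{-1}\|\phi_{\hat\eta}-\phi_\eta\|_P^2$. By the conditional Chebyshev inequality it is $o_P(n^{-1/2})$.

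*Conclusion.* As $J$ is fixed, (8) reduces to (5), which gives the stated equivalence. The central limit theorem for $P_nD_P$ gives the normal limit. Finally, for compatible estimates $\Delta=0$, and Cauchy–Schwarz gives

$$
|B^{(j)}|\le\epsilon^{-2}\,\|\hat q(\hat\mu-\mu)\|\,\|\hat r-r\| .
$$

So (6) implies $B_n=o_P(n^{-1/2})$. ∎
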